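# Church's Problem for Probabilistic Büchi Automata Is Equivalent to True Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Church's problem asks whether a specification on infinite strings can be met by a program that produces its output while reading its input. We determine its exact complexity for specifications given by probabilistic Büchi automata (PBAs) with rational transition probabilities. Under the probable semantics, the problem is many-one equivalent to true first-order arithmetic. For every $k\ge 2$, games specified by an alternating combination of $k$ almost-sure PBAs are complete for the $k$th level of the arithmetical hierarchy. The winner always has an arithmetical winning strategy, but no fixed level suffices for all automata. The method also applies to finite stochastic parity games with rational probabilities, a hidden state, and public actions and signals. Their values are exactly the arithmetical reals in $[0,1]$.

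## 1. Introduction

The theory of automata on infinite strings grew out of two questions. *Verification* asks whether a given system meets a specification. *Synthesis*, or Church's problem, asks whether some system does. Synthesis is a game in which the environment supplies input letters, the system answers with output letters, and the system wins if the resulting string satisfies the specification. For $\omega$-regular specifications, Büchi and Landweber [BL69] showed that the winner can be computed and has a finite-state winning strategy.

Probabilistic Büchi automata [BG05] resolve their choices by tossing coins. A PBA $\mathcal B$ defines a language $\mathcal L_{>0}(\mathcal B)$ under the *probable semantics* and a language $\mathcal L_{=1}(\mathcal B)$ under the *almost-sure semantics*. Emptiness of $\mathcal L_{>0}(\mathcal B)$ is undecidable [BBG08]. Chadha, Sistla and Viswanathan [CSV11] found the exact complexity of verification: containment is $\Sigma^0_2$-complete under both semantics. They stressed that this is unusually low, since undecidable problems about infinite strings tend to lie outside the arithmetical hierarchy. They also proved that every language $\mathcal L_{>0}(\mathcal B)$ is a Boolean combination of almost-sure languages.

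In this paper we settle the synthesis question, and find that it ties those two results together. The Boolean hierarchy over the almost-sure languages corresponds, level by level, to the arithmetical hierarchy. Throughout, transition probabilities are rational and alphabets are part of the input. Our results fall under three themes.

The first theme is the complexity of finding the winner. A *level-$k$ game* is given by PBAs $\mathcal B_1,\dots,\mathcal B_k$. The *rank* of a string is the largest $i$ such that $\mathcal B_i$ accepts it almost surely, or $0$ if there is no such $i$. One player wins the strings of odd rank and the other wins those of even rank.

- **(A)** For every $k\ge2$, deciding whether a level-$k$ game is won by the player with the parity of $k$ is $\Sigma^0_k$-complete (Theorem 4.6).
- **(B)** Church's problem for $\mathcal L_{>0}(\mathcal B)$ is many-one equivalent to true first-order arithmetic (Theorem 4.7).

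Containment of almost-sure languages is the special case of (A) in which $k=2$ and the even player has no choices. The upper bounds do not follow from the topological simplicity of PBA languages, because non-emptiness of an effectively given $G_\delta$ set is already $\Sigma^1_1$-complete.

The second theme is the complexity of winning.

- **(C)** The winner of a level-$k$ game has a winning strategy computable from $\emptyset^{(k+1)}$. Hence every realizable specification $\mathcal L_{>0}(\mathcal B)$ has an arithmetical implementation (Lemma 4.1 and Theorem 4.7).
- **(D)** For every even $k\ge4$, there is a level-$k$ game whose winner has no winning strategy computable from $\emptyset^{(k-4)}$. In particular, some realizable PBA specification has no computable implementation (Theorem 4.8).

The third theme is quantitative. In a *hidden stochastic game*, two players control a finite probabilistic system. They observe each other's actions and a common signal, but not the state. The payoff is the probability that the hidden run satisfies a parity condition. The model includes probabilistic automata, partially observable Markov decision processes and concurrent stochastic games.

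- **(E)** For games with $n$ states and priorities in $\{0,\dots,d\}$, the value and $\epsilon$-optimal strategies are computable from $\emptyset^{(2nd+3)}$ (Theorem 5.1).
- **(F)** The values of these games are exactly the arithmetical reals in $[0,1]$. Approximating the value to a given precision is Turing equivalent to true arithmetic, even with three priorities and a single signal (Theorem 5.2).

Section 2 fixes notation. Section 3 develops the fixed point argument behind all our upper bounds. Section 4 proves (A)–(D), Section 5 proves (E) and (F), and Section 6 concludes.

**Related Work.** The closest work is [CSV11], which treats the one-player problems and so gives lower bounds for synthesis at the second level. We know of no earlier higher lower bound, or of any hyperarithmetical upper bound. Finkel [Fin13] showed that games specified by nondeterministic one-counter or two-tape automata can lack hyperarithmetical winning strategies. By (C), this cannot happen for PBAs.

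Hidden stochastic games with Borel objectives are known to have a value [GRSVZ16]. Approximation is undecidable already for probabilistic automata [CL89, MHC03], and recent work studies decidable subclasses for long-run average payoffs [CLSZ26]. When the state is visible, parity values are algebraic [dAM04]. A converse for absorbing games appears in [AC26].

Several of our tools have known sources. Nested fixed points for parity games come from [EJ91, dAM04], and signatures from [SE89]. Truncating a continuation value by a current reward follows the treatment of limsup payoffs in [MS92]. Our lower bound compares counters through exponentially small probabilities, as in [Fre81, CL89], and amplifies the comparison through the convergence of series, as in [BBG08]. The labelings in Section 5 are related to Blackwell's decomposition of non-homogeneous Markov chains [Bla45], which was applied to probabilistic automata in [CT12].

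## 2. Preliminaries

**Sequences and vectors.** The prefix of length $t$ of an infinite string $\alpha$ is $\alpha|t$. Vectors are row vectors, $|x|$ is the $\ell_1$ norm, and $1_S$ is the indicator of a set $S$. For matrices $M_a$ indexed by letters, $M_u$ is their product along the string $u$.

**Arithmetical hierarchy.** We use standard facts from [Rog67]. The Turing jump of $A$ is $A'$, and $\emptyset^{(n)}$ is the $n$th jump of the empty set. A set is in $\Sigma^0_{n+1}$ iff it is recursively enumerable (r.e.) in $\emptyset^{(n)}$, and this equivalence is uniform in $n$. *True arithmetic* is the set of first-order sentences true in $(\mathbb N,+,\times)$.

A real is *$A$-computable* if an algorithm with oracle $A$ approximates it to any requested precision. The limit of a convergent, uniformly $A$-computable sequence is $A'$-computable, uniformly in the sequence. A real or a strategy is *arithmetical* if it is computable from some $\emptyset^{(n)}$.

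### 2.1. Probabilistic Büchi automata

A PBA over $\Sigma$ consists of a finite state set $Q$, an initial state $q_s$, a set of final states, and a rational stochastic matrix for each letter. A run is accepting if it visits final states infinitely often. The languages $\mathcal L_{>0}(\mathcal B)$ and $\mathcal L_{=1}(\mathcal B)$ consist of the strings whose accepting runs have positive probability and probability $1$, respectively.

**Proposition 2.1** ([BBG08]; [CSV11, Theorem 3.1, Lemma 4.2, Corollary 4.3]). *The following hold, and all the constructions are effective.*

1. *The languages $\mathcal L_{>0}(\mathcal B)$ are exactly the Boolean combinations of languages $\mathcal L_{=1}(\mathcal B')$.*
2. *The languages $\mathcal L_{=1}(\mathcal B)$ are closed under finite union and intersection.*
3. *For every PBA $\mathcal B$ there are rational substochastic $Q\times Q$ matrices $M_a$ such that $\alpha\in\mathcal L_{=1}(\mathcal B)$ iff $|1_{\{q_s\}}M_{\alpha|t}|\to0$.*

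The matrices in (3) are obtained by halving the rows of the final states.

### 2.2. Games

**Church's problem.** Let $\Sigma=I\times O$. In each step, Input chooses an element of $I$ and then Output chooses an element of $O$. A strategy maps the previous moves to the next move. Church's problem for $L\subseteq\Sigma^\omega$ asks whether Output has a strategy all of whose plays lie in $L$.

**Level-$k$ games.** Given PBAs $\mathcal B_1,\dots,\mathcal B_k$ over $I\times O$, with $k\ge1$, put
$$\operatorname{rank}(\alpha)=\max\bigl(\{0\}\cup\{i:\alpha\in\mathcal L_{=1}(\mathcal B_i)\}\bigr).$$
One of Input and Output is named Odd and the other Even. Our results hold for both choices. Each player *owns* the indices of the matching parity, and a play is won by the owner of its rank.

**Hidden stochastic games.** Such a game has a finite state set $Q$ with an initial state $q_0$, finite action sets for the players Max and Min, a finite signal set, and priorities $\mathrm{pr}:Q\to\{0,\dots,d\}$. In each step the players choose actions simultaneously. The state and the two actions determine a rational joint distribution of the next state and a signal. The *public history* consists of all actions and signals so far, and a strategy maps public histories to distributions over actions.

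The payoff to Max is the probability that $\limsup_t\mathrm{pr}(q_t)$ is even. The *value* is the common value of the sup-inf and the inf-sup of the payoff. A strategy is *$\epsilon$-optimal* if it guarantees the value up to $\epsilon$.

## 3. Fixed points

To recognize that a PBA accepts almost surely, one can wait until enough probability has passed through final states, reset the count, and repeat. Resetting at a fixed threshold is a discontinuous operation on the current distribution. We instead let the interested player choose when to reset, and cap that player's payoff by the evidence collected so far. All the resulting functions are continuous on a compact space. As a consequence, every fixed point iteration converges in $\omega$ steps.

**Definition 3.1.** A *reset system* consists of the following.

- A compact metric space $B$, and a set $\mathcal F$ of continuous functions $B\to[0,1]$. The set $\mathcal F$ contains $0$ and $1$ and is closed under pointwise suprema and infima of non-empty families.
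- A map $P:\mathcal F\to\mathcal F$ that is monotone and non-expansive in the supremum norm.
- Indices $0,\dots,k$, each owned by Max or by Min.
- For each index $i$, a *reset* $r_i:B\to B$ and an *evidence function* $\phi_i$. We require that $\phi_i$, $1-\phi_i$ and $X\circ r_i$ lie in $\mathcal F$ for all $X\in\mathcal F$, that $r_0$ is the identity, and that $\phi_0=1$.

For $X_0,\dots,X_k\in\mathcal F$, put $H_0=X_0$ and
$$H_i=\begin{cases}\max\bigl(H_{i-1},\ \min(\phi_i,\ X_i\circ r_i)\bigr)&\text{if Max owns }i,\\ \min\bigl(H_{i-1},\ \max(1-\phi_i,\ X_i\circ r_i)\bigr)&\text{if Min owns }i.\end{cases}$$
Write $H(X_0,\dots,X_k)=H_k$ and $G_0=P\circ H$. For $0\le j\le k$, let $G_{j+1}(X_{j+1},\dots,X_k)$ be a fixed point of
$$X\mapsto G_j(X,X_{j+1},\dots,X_k),$$
namely the greatest if Max owns $j$ and the least if Min does. These exist because $\mathcal F$ is a complete lattice and the maps are monotone. The operator $G_{k+1}$ has no arguments. We denote this function by $V$.

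The *dual* system exchanges the owners, replaces $\mathcal F$ by $\{1-X:X\in\mathcal F\}$, and replaces $P$ by $X\mapsto1-P(1-X)$. Its fixed point is $1-V$. Thus every statement about Max has a counterpart for Min.

**Lemma 3.2.** *Each $G_j$ is monotone and non-expansive, where tuples carry the maximum of the supremum norms. Let $Y^0=1$ if Max owns $j$ and $Y^0=0$ otherwise, and let $Y^{m+1}=G_j(Y^m,X_{j+1},\dots,X_k)$. Then the iterates $Y^m$ converge monotonically and uniformly to $G_{j+1}(X_{j+1},\dots,X_k)$.*

*Proof.* The operator $G_0$ is monotone and non-expansive. Suppose $G_j$ is. The sequence $Y^m$ is monotone, so its pointwise limit $Y$ lies in $\mathcal F$ and is continuous. By Dini's theorem the convergence is uniform. Non-expansiveness then shows that $Y$ is a fixed point, and monotonicity shows that it is the required extremal one. Every $Y^m$ is a monotone, non-expansive function of $(X_{j+1},\dots,X_k)$, and hence so is $Y$. ∎

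In our applications $B$ has *rational points*, and we single out finitely many *basic* functions in $\mathcal F$, including $0$ and $1$. The system is *effective* if two conditions hold.

- The basic functions, the $\phi_i$ and the $r_i$ have computable rational values at rational points.
- From a rational $b$ one can compute finitely many rational points such that, whenever $X$ is rational at these points, $PX(b)$ is a rational computable from those values.

An *$l$-term* is an expression built from basic functions using $H,G_0,\dots,G_l$.

**Lemma 3.3.** *In an effective system, the value $T(b)$ of an $l$-term at a rational point is $\emptyset^{(l)}$-computable. If $l\ge1$ and Min owns $l-1$, then the relation $T(b)>0$ is $\Sigma^0_l$. Both statements are uniform in the system, $l$, $T$ and $b$.*

*Proof.* A $0$-term can be evaluated exactly by recursion. Let $l\ge1$. Form the $(l-1)$-term $T[m]$ by replacing every application of $G_l$ in $T$ by the $m$th iterate from Lemma 3.2. These iterates are non-expansive in their arguments, and converge uniformly for fixed arguments. Induction on $T$ therefore gives $T[m]\to T$ uniformly. The first statement follows by induction on $l$.

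If Min owns $l-1$, then $T[m]\le T$. So $T(b)>0$ iff $T[m](b)>0$ for some $m$, and this condition is r.e. in $\emptyset^{(l-1)}$. ∎

The next lemma turns $V$ into a strategy. In the applications, $b_t$ will be the point obtained from $c_{t-1}$ by one step of the game. The resets, including those owned by Min, take place only in Max's memory.

**Lemma 3.4.** *Let $c_0\in B$, let $\epsilon>0$ be rational, and put $\epsilon_t=\epsilon2^{-t-1}$. There is a procedure that first produces $W_0\in\mathcal F$ and then, on receiving each of the points $b_1,b_2,\ldots\in B$, produces an index $i_t$ and a function $W_t\in\mathcal F$, with the following properties. Put*
$$c_t=r_{i_t}(b_t),\qquad Z_0=V(c_0),\qquad Z_t=W_{t-1}(b_t),\qquad z=\liminf_t Z_t,$$
*and let $i$ be the largest index produced infinitely often.*

- *(a) $PW_t(c_t)>Z_t-\epsilon_t$ for all $t\ge0$.*
- *(b) If $z>0$, then Max owns $i$. Moreover, $\liminf\phi_i(b_t)\ge z$ along the times with $i_t=i$, and $\limsup_t\phi_j(b_t)\le1-z$ for every $j>i$ owned by Min.*

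*If the system is effective and the points are rational, the procedure is computable from $\emptyset^{(k+1)}$ and presents each $W_t$ as a $(k+1)$-term.*

*Proof.* A *signature* $\tau$ assigns a natural number $\tau_j$ to each index $j$ owned by Min. Define $X^\tau_k,\dots,X^\tau_0$ in this order. If Max owns $j$, let $X_j^\tau=G_{j+1}(X^\tau_{j+1},\dots,X^\tau_k)$. If Min owns $j$, let $X_j^\tau$ be the $\tau_j$th iterate of Lemma 3.2 with these same arguments. Put $W^\tau=H(X^\tau_0,\dots,X^\tau_k)$.

**Claim.** For every $j\le k+1$, signature $\tau$, point $b$ and $\gamma>0$, there is a signature $\tau'$ that agrees with $\tau$ at all indices $\ge j$ and satisfies
$$PW^{\tau'}(b)>G_j(X^\tau_j,\dots,X^\tau_k)(b)-\gamma.$$

**Proof of the claim.** For $j=0$, take $\tau'=\tau$. To pass from $j$ to $j+1$, compare $G_{j+1}(X^\tau_{j+1},\dots)$ with $G_j(X^\tau_j,X^\tau_{j+1},\dots)$. If Max owns $j$, they are equal. If Min owns $j$, they are within $\gamma/2$ once $\tau_j$ is made large enough. Now apply the claim for $j$ with $\gamma/2$. This proves the claim.

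The procedure keeps a signature $\tau$ and outputs $W^\tau$. The claim with $j=k+1$ gives an initial signature satisfying (a). On receiving $b_t$, the procedure chooses an index $h=i_t$ such that

1. $X^\tau_h(r_h(b_t))>Z_t-\epsilon_t$;
2. if Max owns $h$, then $\phi_h(b_t)>Z_t-\epsilon_t$;
3. $1-\phi_j(b_t)>Z_t-\epsilon_t$ for every $j>h$ owned by Min.

To see that such an index exists, descend from $h=k$ while maintaining $H_h\ge Z_t$, with all functions evaluated at $b_t$. At an index $h\ge1$ of Max, stop if $\min(\phi_h,X^\tau_h\circ r_h)\ge Z_t$. Otherwise $H_{h-1}\ge Z_t$. At an index $h\ge1$ of Min, stop if $X^\tau_h\circ r_h\ge Z_t$. Otherwise both $1-\phi_h\ge Z_t$ and $H_{h-1}\ge Z_t$. At $h=0$, stop.

The signature is then updated. Entries above $h$ are kept. If Min owns $h$, then $\tau_h$ is decreased by one unless it is already $0$. Let $\tau'$ be the result. In every case
$$G_h(X^{\tau'}_h,\dots,X^{\tau'}_k)\ge X^\tau_h.$$
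Indeed, the two sides are equal unless Min owns $h$ and $\tau_h=0$, and then the right side is $0$. By (1) and the claim, the entries below $h$ can now be chosen so that (a) holds.

For (b), suppose that Min owns $i$. Once larger indices stop occurring, $\tau_i$ never increases, and it decreases at each occurrence of $i$ until it is $0$. From then on $X_i^\tau=0$, so (1) gives $Z_t<\epsilon_t$ infinitely often, and $z=0$. The two inequalities in (b) follow from (2) and (3).

Finally, every choice above is a search for an index or a signature satisfying finitely many strict inequalities. By Lemma 3.3, these inequalities are r.e. in $\emptyset^{(k+1)}$. ∎

## 4. Probable and almost-sure semantics

We first prove the upper bounds and then construct the games used in all our lower bounds. The results are summarized in Figure 1.

| Specification | Finding the winner | Winning strategies |
|---|---|---|
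| Level $k\ge2$ | $\Sigma^0_k$-complete for the owner of $k$ | $\emptyset^{(k+1)}$ suffices; for even $k\ge4$, $\emptyset^{(k-4)}$ does not |
| $\mathcal L_{>0}(\mathcal B)$ | equivalent to true arithmetic | arithmetical, of unbounded level |

*Figure 1. Church's problem for PBAs with rational probabilities.*

### 4.1. Upper bounds

Fix a level-$k$ game. Call the owner of $k$ Max and the other player Min. Let $Q_i$ be the state set of $\mathcal B_i$, and let $M^i_a$ be its matrices from Proposition 2.1(3).

A *support tuple* is a tuple $S=(S_1,\dots,S_k)$ with $S_i\subseteq Q_i$. Say that component $i$ *vanishes* on $\alpha$ from $S$ if $|1_{S_i}M^i_{\alpha|t}|\to0$. In the *game from $S$*, the rank is the largest vanishing component, or $0$ if there is none. The given game is the game from the tuple $S^0$ of singletons of initial states.

Let $S\cdot u$ be the tuple of supports of the vectors $1_{S_i}M^i_u$. A non-negative vector lies between two positive multiples of the indicator of its support. Therefore
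$$i\text{ vanishes on }u\beta\text{ from }S\iff i\text{ vanishes on }\beta\text{ from }S\cdot u.\tag{4.1}$$

We define a reset system as follows.

- $B$ consists of the pairs $(S,x)$, where $S$ is a support tuple and $x=(x_1,\dots,x_k)$, with $x_i\in\mathbb R_{\ge0}^{Q_i}$ and $|x_i|\le|Q_i|$. A letter acts by $(S,x)\cdot a=(S\cdot a,(x_iM_a^i)_i)$.
- $\mathcal F$ consists of the functions $X:B\to[0,1]$ with $|X(S,x)-X(S,y)|\le\sum_i|x_i-y_i|$.
- $PX(b)$ is the value of one step of the game with payoff $X(b\cdot a)$. It is $\min_I\max_O$ if Max is Output, and $\max_I\min_O$ otherwise.
- For $i\ge1$, the reset $r_i$ replaces $x_j$ by $1_{S_j}$ for all $j\le i$, and $\phi_i(S,x)=\max(0,1-|x_i|)$.
- The basic functions are the indicators $1_U$ of the conditions $S\in U$, for sets $U$ of support tuples.

Letters and resets do not increase the distance $\sum_i|x_i-y_i|$, so this is an effective reset system. Write $b_S=(S,(1_{S_i})_i)$.

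**Lemma 4.1.** *For every $S$, we have $V(b_S)\in\{0,1\}$. Max wins the game from $S$ if $V(b_S)=1$, and Min wins otherwise. The winner has a winning strategy computable from $\emptyset^{(k+1)}$.*

*Proof.* Suppose $V(b_S)>0$. Max runs the procedure of Lemma 3.4 with $c_0=b_S$ and $\epsilon<V(b_S)$. She feeds it $b_{t+1}=c_t\cdot a$, where $a$ is the next letter of the play. By (a), she can move so that $Z_{t+1}>Z_t-\epsilon_t$ whatever Min does, and she can find such a move using $\emptyset^{(k+1)}$. Hence $z>0$ on every resulting play $\alpha$. Let $i$ be the index in (b), which Max owns.

Suppose $i\ge1$. Let $s<t$ be consecutive, sufficiently late times at which $i$ is produced. Let $u$ be the string read between them, and let $C$ be the $i$th support at time $s$. Then (b) gives $|1_CM^i_u|\le1-z/2$. A non-negative vector $y$ supported in $C$ satisfies $y\le|y|1_C$, so $|yM_u^i|\le(1-z/2)|y|$. This contraction occurs infinitely often, so component $i$ vanishes.

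Next, let $j>i$ be owned by Min. The vector $x_j$ is set to the indicator of its support for the last time at some finite time, possibly $0$. By (b), $\liminf|x_j|\ge z$. So by (4.1), component $j$ does not vanish.

The rank of $\alpha$ is therefore at least $i$, and is not an index of Min above $i$. So Max wins. By duality, Min has a winning strategy of the same complexity if $V(b_S)<1$. The players cannot both win, so $V(b_S)\in\{0,1\}$. ∎

Lemmas 3.3 and 4.1 already place the problem in the arithmetical hierarchy. To reach the exact level, we eliminate the outermost fixed point.

**Lemma 4.2.** *Max wins iff there is a set $U$ of support tuples such that $S^0\in U$ and $G_k(1_U)(b_S)>0$ for all $S\in U$. This condition is $\Sigma^0_k$, uniformly in $k$.*

*Proof.* The operator $H$ uses $X_k$ only through $X_k\circ r_k$, and $r_k(S,x)=b_S$. Hence $G_k(X)=G_k(X\circ r_k)$.

Suppose Max wins, and let $U=\{S:V(b_S)=1\}$. By Lemma 4.1, $V\circ r_k=1_U$. So $G_k(1_U)=G_k(V)=V$, and $U$ is as required.

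Conversely, given $U$, let $c>0$ be the minimum of $G_k(1_U)(b_S)$ over $S\in U$. Writing $\wedge$ for the minimum, we have
$$G_j(c\wedge X_j,\dots,c\wedge X_k)\ge c\wedge G_j(X_j,\dots,X_k).$$
For $j=0$ this holds because $G_0$ is built from minima, maxima and substitutions. It passes to the iterates of Lemma 3.2, and then to their limits.

Put $Y=G_k(c\wedge1_U)$. Then $Y\circ r_k\ge c\wedge1_U$, and so $G_k(Y)=G_k(Y\circ r_k)\ge Y$. Since $V$ is the greatest fixed point of $G_k$, it follows that $V\ge Y$. Thus $V(b_{S^0})\ge c$, and Max wins.

Finally, there are finitely many sets $U$, each $G_k(1_U)$ is a $k$-term, and Min owns $k-1$. The complexity bound follows from Lemma 3.3. ∎

### 4.2. Lower bounds

We shall have Odd defend an arithmetical sentence. A finite automaton cannot retain the values of the quantified variables, so Odd restates them in every round and may change them. Monotonicity will make such changes harmless.

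Let $\mathsf Q_i$ be $\exists$ for even $i$ and $\forall$ for odd $i$. Call $R\subseteq\mathbb N^l$ *monotone* if membership of $(a_1,\dots,a_l)$ is preserved by increasing even-indexed coordinates and by decreasing odd-indexed ones. The *limit* of $R$ is the truth value of $\mathsf Q_la_l\cdots\mathsf Q_1a_1\,R(a_1,\dots,a_l)$.

**Lemma 4.3.** *For a predicate $\theta$, define*
$$R(a_1,\dots,a_l)\iff\mathsf Q_lx_l{\le}a_l\ \cdots\ \mathsf Q_1x_1{\le}a_1\ \exists x_0\ \theta(x_0,\dots,x_l).$$
*Then $R$ is monotone, and it is r.e. if $\theta$ is decidable. For $j\le l$, the formula $\mathsf Q_ja_j\cdots\mathsf Q_1a_1R$ is equivalent to the right side above with the bounds on $x_1,\dots,x_j$ deleted.*

*Proof.* Monotonicity is immediate, and r.e. predicates are closed under bounded quantification. For the last statement, use induction on $j$, and fix $a_{j+1},\dots,a_l$. Only finitely many tuples $(x_{j+1},\dots,x_l)$ respect these bounds. For each of them, the subformula beginning with $\mathsf Q_jx_j{\le}a_j$ agrees with its unbounded version for all large $a_j$. So the whole formula does too. By monotonicity, the quantifier $\mathsf Q_ja_j$ selects this eventual truth value. ∎

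**Counter machines.** We use nondeterministic machines whose counters start at $0$. A transition may increment a counter, decrement a positive counter, or assert that a counter is zero. It may also print a symbol. Every r.e. language is, effectively, the set of strings printed by the halting computations of such a machine. The machine guesses and prints a string, stores its code, and runs a recognizer on the code [Min67].

We assume that the initial state is not halting, and that every non-halting state has an outgoing transition. A printed string represents the tuple $(a_1,\dots,a_{k-1})$ that counts the occurrences of $k-1$ designated symbols.

**The protocol.** Fix such a machine $M$ and $k\ge2$. The game $\Gamma(M,k)$ proceeds in *rounds*, each consisting of one or more *attempts*. In an attempt, Odd names a path from the initial state of the control graph of $M$, one transition at a time.

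After each zero test or decrement, Even may *object*. Let $n^+$ and $n^-$ count the increments and decrements of the affected counter in this attempt, including the present transition. The objection has parameters
$$(u,v)=\begin{cases}(n^+,n^-)&\text{after a zero test},\\(n^-,n^+)&\text{after a decrement},\end{cases}$$
and it is *true* if $u>v$. By considering the first illegal transition, we see that a path is a computation iff it admits no true objection.

An objection ends the attempt. Odd then either starts a new attempt or *closes* the round. An attempt that reaches the halting state without an objection is *complete*. Even then issues a *challenge* $i\in\{1,\dots,k-1\}$, which ends the round.

At the end of a round, the automaton shows some of the *marks* $1,\dots,k$ for one step.

- After challenge $i$ to a complete attempt with tuple $a$, it shows mark $i$ surely and mark $i+1$ with probability $2^{-a_i}$.
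- If the round is closed after objections $(u_1,v_1),\dots,(u_h,v_h)$, it shows marks $1$ and $2$ with respective probabilities
$$y=\prod_{j=1}^h4^{-u_j},\qquad y'=2^{-h}\prod_{j=1}^h4^{-v_j}.$$

No other marks are shown. Observe that
$$y\le y'\ \text{ if all objections are true},\qquad y'\le2^{-h}y\ \text{ if all are false}.\tag{4.2}$$

Finitely many states suffice for this. A bit that starts at $1$ and is cleared with probability $3/4$ at each of $n$ events is still $1$ with probability $4^{-n}$. In each attempt the automaton keeps two fresh bits of this kind per counter, and similar bits for the numbers $2^{-a_i}$. At an objection, it conjoins the two relevant bits with two bits kept for the round, and conjoins a fair coin with the second of these.

A deterministic finite control tracks the protocol. Each step carries one decision of one player, and the other player's letter is ignored. Every letter is decoded as some legal decision. So it does not matter whether Odd is Input or Output.

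Let $\mathcal B_i$ be this automaton, with the states showing mark $i$ as its final states. On a fixed play, let $T_i$ be the sum over all rounds of the probability of mark $i$. Different rounds use independent coins. By the Borel–Cantelli lemmas, $\mathcal B_i$ accepts with probability $1$ if $T_i=\infty$, and with probability $0$ otherwise. Thus $\Gamma(M,k)$ is a level-$k$ game, and the rank of a play is the largest $i$ with $T_i=\infty$, or $0$ if there is none.

**Lemma 4.4.** *Let $R\subseteq\mathbb N^{k-1}$ be monotone with true limit. Suppose that for each $a\in R$ we are given a halting computation of $M$ with tuple $a$. Then Odd has a winning strategy in $\Gamma(M,k)$ whose attempts follow only these computations.*

*Proof.* Since the limit is true, there are functions $f_i$, for even $i$, such that $a\in R$ whenever $a_i=f_i(a_{i+1},\dots,a_{k-1})$ for all even $i$. In each round Odd uses the tuple of this form in which $a_i$, for odd $i$, is the number of earlier challenges $i$. Every attempt of the round follows the given computation for this tuple.

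She closes the round if it reaches $h=\lfloor Y\rfloor+1$ objections, where $Y$ is the sum of $y$ over the earlier closed rounds. So all rounds are finite, and all objections are false. The closed rounds with a given $h$ have total $y$ at most $2$. By (4.2), closed rounds contribute at most $\sum_{h\ge1}2\cdot2^{-h}=2$ to $T_2$.

Suppose there are finitely many challenges. Then $T_j<\infty$ for all $j\ge2$. Eventually Odd always uses the same computation, say of length $\lambda$, and then $y\ge4^{-\lambda h}$. If $Y$ were bounded, then $h$ would be bounded, and $y$ would be bounded away from $0$ on infinitely many rounds. This is contradictory. So $T_1=\infty$, and the rank is $1$.

Otherwise, let $i$ be the largest challenge issued infinitely often. Then $T_i=\infty$, and $T_j<\infty$ for $j>i+1$. If $i$ is odd, the challenges $i$ contribute $\sum_{m\ge0}2^{-m}$ to $T_{i+1}$, and the other contributions are finite too. So the rank is $i$. If $i$ is even, then $a_i,\dots,a_{k-1}$ are eventually constant. So $T_{i+1}=\infty$, and the rank is $i+1$. In each case the rank is odd. ∎

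Say that Even plays *honestly* if he objects exactly when the objection is true. Every complete attempt is then a halting computation.

**Lemma 4.5.** *Let $1\le l\le k-1$, and let $R\subseteq\mathbb N^l$ be monotone with false limit. From any position between rounds, Even has an honest strategy that issues only challenges $\le l$ and wins every play in which all later complete attempts satisfy $(a_1,\dots,a_l)\in R$.*

*Proof.* There are functions $f_i$, for odd $i$, such that $e\notin R$ whenever $e_i=f_i(e_{i+1},\dots,e_l)$ for all odd $i$. Even maintains the tuple $e$ of this form in which $e_i$, for even $i$, is the number of his earlier challenges $i$.

If a complete attempt has $(a_1,\dots,a_l)\in R$, then monotonicity gives an even $i$ with $a_i>e_i$ or an odd $i$ with $a_i<e_i$. Even issues such a challenge $i$. To any other complete attempt he issues challenge $1$.

Consider a play as in the statement. Suppose there are finitely many challenges, which includes the case of a round that never ends. Then $T_j<\infty$ for $j>2$, and by (4.2), $T_1=\infty$ implies $T_2=\infty$. So the rank is $0$ or $2$.

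Otherwise, let $i$ be the largest challenge issued infinitely often. Again $T_i=\infty$, and $T_j<\infty$ for $j>i+1$. If $i$ is even, then closed rounds do not show mark $i+1$, and $a_i>e_i$ at each challenge $i$. So $T_{i+1}<\infty$, and the rank is $i$. If $i$ is odd, then $e_i$ is eventually constant, and $a_i<e_i$ at each challenge $i$. So $T_{i+1}=\infty$, and the rank is $i+1$. In each case the rank is even. ∎

### 4.3. Decision problems

**Theorem 4.6.** *For every $k\ge2$, deciding whether the owner of $k$ wins a given level-$k$ game is $\Sigma^0_k$-complete. For the other player, the problem is $\Pi^0_k$-complete.*

*Proof.* Membership is Lemma 4.2. For hardness, consider a sentence
$$\psi=\mathsf Q_{k-1}x_{k-1}\cdots\mathsf Q_1x_1\exists x_0\,\theta$$
with $\theta$ decidable. Lemma 4.3 gives a monotone r.e. set $R$ whose limit is $\psi$. Compute a machine $M$ that prints exactly the tuples in $R$. By Lemmas 4.4 and 4.5, Odd wins $\Gamma(M,k)$ if $\psi$ is true, and Even wins if it is false.

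For odd $k$, the sentence $\psi$ is an arbitrary $\Sigma^0_k$ sentence, and Odd owns $k$. For even $k$, its negation is an arbitrary $\Sigma^0_k$ sentence, and Even owns $k$. The second statement follows because exactly one player wins, by Lemma 4.1. ∎

**Theorem 4.7.** *Church's problem for $\mathcal L_{>0}(\mathcal B)$, given a PBA $\mathcal B$ with rational probabilities, is many-one equivalent to true arithmetic. In each of these games, one of the players has an arithmetical winning strategy.*

*Proof.* Every arithmetical sentence can be put effectively into the form $\psi$ above, for some $k\ge2$. Construct $\Gamma(M,k)$ with Odd as Output. By Proposition 2.1(1), we can compute a PBA whose probable language is the set of strings of odd rank. This gives one reduction.

For the other, write $\mathcal L_{>0}(\mathcal B)$ as a Boolean combination of almost-sure languages $L_1,\dots,L_m$. This gives a family $\mathcal J$ of subsets of $\{1,\dots,m\}$ such that $\alpha\in\mathcal L_{>0}(\mathcal B)$ iff $\{j:\alpha\in L_j\}\in\mathcal J$. For $0\le s\le m$, put
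$$K_{2s+1}=\bigcup_{J\in\mathcal J,\ |J|=s}\ \bigcap_{j\in J}L_j,\qquad K_{2s+2}=\bigcup_{J\notin\mathcal J,\ |J|=s}\ \bigcap_{j\in J}L_j.$$
By Proposition 2.1(2), these are effectively almost-sure languages.

Suppose $\alpha$ lies in exactly $s$ of the $L_j$. Then the largest $i$ with $\alpha\in K_i$ is $2s+1$ if $\alpha\in\mathcal L_{>0}(\mathcal B)$, and $2s+2$ otherwise. So we have a level-$(2m+2)$ game with Output as Odd. Lemma 4.2 computably yields an arithmetical sentence stating who wins, and Lemma 4.1 yields the strategy. ∎

### 4.4. Winning strategies

Theorem 4.7 does not by itself exclude computable strategies, since it could be hard to recognize a winning one. We now show that the strategies themselves must be complex.

**Theorem 4.8.** *For every even $k\ge4$, there is a level-$k$ game won by Odd in which every winning strategy $\sigma$ satisfies $\emptyset^{(k-2)}\le_T\sigma'$. In particular, no winning strategy is computable from $\emptyset^{(k-4)}$.*

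*Proof.* Let $f(x)$ be the least $y$ with the following property: for all $j<k-2$ and $e\le x$, if machine $e$ with oracle $\emptyset^{(j)}$ halts on input $e$, then it does so within $y$ steps. The function $f$ is non-decreasing, and the relation $y\ge f(x)$ is $\Pi^0_{k-2}$. Any function that is everywhere at least $f$ computes $\emptyset',\emptyset'',\dots,\emptyset^{(k-2)}$ in turn.

Apply the construction of Theorem 4.6 to the true sentence
$$\forall x_{k-1}\,\exists x_{k-2}\ \ x_{k-2}\ge f(x_{k-1}).$$
This gives a monotone set $R$ and a game won by Odd. By Lemma 4.3, the set
$$R_{x,y}=\{(a_1,\dots,a_{k-3}):(a_1,\dots,a_{k-3},y,x)\in R\}$$
has true limit iff $y\ge f(x)$.

Fix a winning strategy $\sigma$. From now on we consider only positions that are consistent with $\sigma$ and in which Even has played honestly. Call $(p,y)$ a *certificate* for $x$ if $p$ is a position between rounds with the following property: in every continuation of $p$ whose further challenges are all $\le k-3$, each further complete attempt has $a_{k-1}\ge x$ and $a_{k-2}\le y$. This property is $\Pi^0_1$ relative to $\sigma$.

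**Claim.** Every $x$ has a certificate, and every certificate $(p,y)$ for $x$ satisfies $y\ge f(x)$.

Given the claim, a search for certificates with oracle $\sigma'$ computes a function that is everywhere at least $f$. The theorem follows.

**Proof of the claim.** Suppose $(p,y)$ is a certificate with $y<f(x)$. From $p$, let Even use the strategy of Lemma 4.5 for $R_{x,y}$. Every further complete attempt has its tuple in $R$, with $a_{k-1}\ge x$ and $a_{k-2}\le y$. By monotonicity, its first $k-3$ coordinates form a tuple in $R_{x,y}$. So Even wins against $\sigma$, a contradiction.

Suppose next that $x$ has no certificate. Even builds a play in stages $y=1,2,\dots$. In stage $y$ he extends the current position, using only challenges $\le k-3$, until he reaches a complete attempt with $a_{k-1}<x$ or $a_{k-2}>y$. He issues challenge $k-1$ if $a_{k-1}<x$, and challenge $k-2$ otherwise.

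If he issues challenge $k-1$ infinitely often, then $T_k=\infty$ and the rank is $k$. If not, then $T_{k-2}=\infty$ and $T_k<\infty$, and the challenges $k-2$ contribute at most $\sum_y2^{-y}$ to $T_{k-1}$. The rank is then $k-2$. In both cases Even wins against $\sigma$, a contradiction. ∎

By Proposition 2.1(1), each of these games is Church's game for a single language $\mathcal L_{>0}(\mathcal B)$.

## 5. Hidden stochastic games

We now take the acceptance probability itself as the payoff, and allow simultaneous moves and public signals. To show that the value is arithmetical, we need reset systems whose number of indices does not grow as the precision improves. We obtain them from the following observation. Late in a play, the public history and the current hidden state nearly determine the limiting priority. This dependence is described by a labeling of the states with priorities, and there are only finitely many labelings.

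### 5.1. Upper bounds

**Theorem 5.1.** *A hidden stochastic game with rational probabilities, $n$ states and priorities in $\{0,\dots,d\}$ has a value that is $\emptyset^{(2nd+3)}$-computable, uniformly in the game. For every rational $\epsilon>0$, both players have $\epsilon$-optimal strategies computable from the same oracle.*

*Proof.* Fix a rational $\eta>0$, and put $\eta_m=\eta2^{-m}$ and $k=2nd+2$. Max owns the even indices and Min the odd ones. For $0\le m\le nd$, the indices $2m+1$ and $2m+2$ have *weight* $m$. A *labeling* is a map $\pi:Q\to\{0,\dots,d\}$, and its weight is $\sum_q\pi(q)$.

**The reset system.** Extend the state $q$ by registers $p_1,\dots,p_k\in\{0,\dots,d\}$, all initially $0$. On entering a state $q'$, each register $p_i$ becomes $\max(p_i,\mathrm{pr}(q'))$. Let $B$ be the set of distributions on extended states, and let $c_0$ be the initial distribution. We write $b[\,\cdot\,]$ for the probability of an event under $b\in B$.

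The reset $r_i$ is the map on distributions induced by setting $p_i$ to $0$. For an index $i\ge1$ of weight $m$, define
$$\phi_i(b)=\max_{\pi\text{ of weight }m}\ \min\left(b[\pi(q)\equiv i\ (\mathrm{mod}\ 2)],\ \min_{q':\,\pi(q')>0}\operatorname{clip}\Bigl(\frac{b[q=q',\,p_i\ge\pi(q')]}{\eta_m}-1\Bigr)\right).$$
Here $\operatorname{clip}$ truncates to $[0,1]$, and an empty minimum is $1$.

For actions $a,a'$ and a signal $\beta$, let $M_{a,a',\beta}$ be the matrix of probabilities of moving between extended states while emitting $\beta$. The sum of these matrices over $\beta$ is stochastic. Extend each $X:B\to[0,1]$ to non-negative vectors by $\widehat X(x)=|x|\,X(x/|x|)$ and $\widehat X(0)=0$. Let $PX(b)$ be the value of the matrix game with entries
$$\sum_\beta\widehat X(bM_{a,a',\beta}).$$

The extensions of $\phi_i$ and $1-\phi_i$ are built from linear forms by maxima and minima. So they are all $L$-Lipschitz in the $\ell_1$ norm for some $L\ge1$. Let $\mathcal F$ consist of all $X$ for which $\widehat X$ is $L$-Lipschitz. This set is closed under suprema and infima. It is closed under composition with resets, since resets are stochastic matrices. It is closed under $P$, because
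$$\sum_\beta|(x-y)M_{a,a',\beta}|\le|x-y|$$
and the value of a matrix game is positively homogeneous and non-expansive in its entries. The map $P$ is monotone and non-expansive. Rational matrix games can be solved by linear programming, so we have an effective reset system with basic functions $0$ and $1$.

**The strategy.** Max runs the procedure of Lemma 3.4. She takes $b_{t+1}$ to be the normalization of $c_tM_{a,a',\beta}$, for the observed actions and signal. If this vector is zero, which happens with probability $0$, she continues arbitrarily. By (a), she can find a rational mixed action for which the expectation of $W_t(b_{t+1})$ exceeds $Z_t-\epsilon_t$ against every action of Min. This strategy is computable from $\emptyset^{(k+1)}$.

Fix any strategy of Min. Let $\mathcal H_t$ be the $\sigma$-algebra of the public history up to time $t$, and $\mathcal H_\infty$ that of the whole public history. The strategies and the reset times depend only on the public history. Hence $b_t$ is the conditional distribution, given $\mathcal H_t$, of the extended state just before the reset at time $t$. Therefore $\mathbb E[Z_{t+1}\mid\mathcal H_t]\ge Z_t-\epsilon_t$. By the convergence theorem for bounded submartingales, $Z_t\to z$ almost surely, and
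$$\mathbb E z\ge V(c_0)-\epsilon.\tag{5.1}$$

Let $\kappa=\limsup_t\mathrm{pr}(q_t)$ and $g=\Pr[\kappa\text{ is even}\mid\mathcal H_\infty]$.

**Claim.** Almost surely, $g\ge z-3n\eta$.

We first derive the theorem from the claim. By (5.1), Max guarantees a payoff of at least $V(c_0)-\epsilon-3n\eta$. The same argument applies to the dual system, with "even" and "odd" exchanged. It shows that Min holds the payoff to at most $V(c_0)+\epsilon+3n\eta$. Since $\epsilon$ and $\eta$ are arbitrary, the value exists and lies within $3n\eta$ of $V(c_0)$, and both strategies are $(\epsilon+6n\eta)$-optimal. The number $k$ does not depend on $\eta$, so Lemma 3.3 gives the stated bound.

**Proof of the claim.** Given the public history up to time $t$, let $\pi_t(q')$ be a most likely value of $\kappa$ conditional on that history and on $q_t=q'$. If this condition has probability $0$, choose $\pi_t(q')$ arbitrarily. Conditioning also on the earlier states does not change the distribution of $\kappa$. So by Lévy's zero-one law, almost surely $\pi_t(q_t)=\kappa$ for all large $t$.

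We use dominated convergence for conditional expectations [Dur19, Section 4.6]: if $Y_t$ is uniformly bounded and $Y_t\to Y$ almost surely, then $\mathbb E[Y_t\mid\mathcal H_t]\to\mathbb E[Y\mid\mathcal H_\infty]$ almost surely. Put $\kappa_{s,t}=\max_{s<u\le t}\mathrm{pr}(q_u)$. Then, almost surely,

1. $\Pr[\pi_t(q_t)\text{ is even}\mid\mathcal H_t]\to g$;
2. $\Pr[\kappa_{s,t}<\pi_t(q_t)\mid\mathcal H_t]\to0$ as $t\to\infty$, for every $s$;
3. $\lim_s\lim_t\Pr[\kappa_{s,t}>\pi_t(q_t)\mid\mathcal H_t]=0$.

For (3), the inner limit is $\Pr[\max_{u>s}\mathrm{pr}(q_u)>\kappa\mid\mathcal H_\infty]$, and these events decrease to the empty set.

Fix a public history satisfying (1)–(3), and suppose that $z>\gamma>g+3n\eta$ for some $\gamma$. Let $i$ be the index of Max given by Lemma 3.4(b).

Each register $p_j$ with $j>i$ is reset only finitely often, so for large $t$ it equals $\kappa_{s,t}$ for a fixed $s$. By (2), $b_t[p_j<\pi_t(q)]\to0$. If $i\ge1$, then $p_i$ is reset infinitely often, so by (3), $b_t[p_i>\pi_t(q)]\to0$. We can therefore choose a late time $t$ with $i_t=i$ at which all of the following hold.

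- $\phi_i(b_t)>\gamma$, and $\phi_j(b_t)<1-\gamma$ for every $j>i$ owned by Min.
- $b_t[\pi_t(q)\text{ is even}]<\gamma-3n\eta$.
- $b_t[p_j<\pi_t(q)]<\eta$ for every $j>i$.
- If $i\ge1$, then $b_t[p_i>\pi_t(q)]<\eta_{nd}$, and $b_t[p_j\ge p_i]=1$ for every $j>i$.

If $i=0$, let $\pi$ be the zero labeling. Otherwise, let $m$ be the weight of $i$, and let $\pi$ attain the maximum in $\phi_i(b_t)$. Then $b_t[\pi(q)\text{ is even}]>\gamma$, and
$$b_t[q=q',\,p_i\ge\pi(q')]>\eta_m\quad\text{whenever }\pi(q')>0.\tag{5.2}$$
In both cases $\pi\le\pi_t$ pointwise. Indeed, if $\pi(q')>\pi_t(q')$, then (5.2) would give $b_t[p_i>\pi_t(q)]>\eta_m\ge\eta_{nd}$.

Call a state $q'$ *heavy* if $b_t[q=q']\ge3\eta$. Let $\pi'$ agree with $\pi_t$ on heavy states and with $\pi$ elsewhere. Then $\pi'\ge\pi$, and
$$b_t[\pi'(q)\text{ is even}]\le b_t[\pi_t(q)\text{ is even}]+3n\eta<\gamma.$$
Let $m'$ be the weight of $\pi'$, and let $j\ge1$ be Min's index of weight $m'$. We have $j>i$. This is clear if $i=0$. If $i\ge1$, the last display shows that $\pi'\ne\pi$, so $m'>m$.

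We now evaluate $\phi_j(b_t)$ using $\pi'$. For a heavy state $q'$,
$$b_t[q=q',\,p_j\ge\pi'(q')]\ge3\eta-\eta\ge2\eta_{m'}.$$
For any other state with $\pi'(q')>0$, we must have $i\ge1$. By (5.2) and $p_j\ge p_i$, the same probability then exceeds $\eta_m\ge2\eta_{m'}$. So every clipped term equals $1$, and
$$\phi_j(b_t)\ge b_t[\pi'(q)\text{ is odd}]>1-\gamma.$$
This contradicts the choice of $t$. ∎

### 5.2. Lower bounds

**Theorem 5.2.** *For hidden stochastic games with rational probabilities, the following hold.*

1. *A real in $[0,1]$ is the value of such a game iff it is arithmetical. A single signal suffices.*
2. *Approximating the value of a given game to a given rational precision is Turing equivalent to true arithmetic. This remains so for games with a single signal and priorities in $\{0,1,2\}$.*

*Proof.* The upper bounds are Theorem 5.1. In $\Gamma(M,k)$ only one player's move matters in each step. We may therefore regard it as a hidden game with a single signal, in which Odd is Max. The players learn nothing about the coins. So a bound on the payoff that holds on every play of a deterministic strategy also holds against randomized opponents.

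We begin with (2). Take the game $\Gamma(M,k)$ for a sentence $\psi$, as in Theorem 4.6. In an extra first step, choose a hidden index $i$ uniformly from $\{1,\dots,k\}$. If $i$ is odd, states showing a mark $\ge i$ get priority $2$, and the others get priority $1$. If $i$ is even, these priorities are $1$ and $0$, respectively.

On a play of rank $\rho$, Max wins almost surely for odd $i\le\rho$ and for even $i>\rho$, and loses almost surely for all other $i$. The payoff is thus
$$\frac{\lfloor k/2\rfloor+(\rho\bmod2)}k.$$
Approximating the value to within $1/(3k)$ therefore decides $\psi$.

For (1), let $\xi\in[0,1]$ be arithmetical, and let $(d_x)_{x\in\mathbb N}$ be a computable enumeration of the rationals. For some even $l\ge2$ and decidable $\theta$, the relation $d_{x_l}<\xi$ is expressed by $\mathsf Q_{l-1}x_{l-1}\cdots\exists x_0\,\theta$.

For a real $\lambda$, let $R_\lambda$ be the set that Lemma 4.3 associates with the predicate $\theta\wedge(\lambda\le d_{x_l})$. Its limit is true iff $\lambda<\xi$. The sets $R_\lambda$ shrink as $\lambda$ grows, and they are uniformly r.e. for rational $\lambda$. For a binary string $w$, let $\mathrm{bin}(w)$ be the number with binary expansion $0.w$. Let $M$ print exactly the pairs $(w,a)$ with $a\in R_{\mathrm{bin}(w)}$.

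In $\Gamma(M,l+1)$, give each state the priority $1+j$, where $j$ is the largest mark it shows, or $0$ if it shows none. The payoff of a play is then $1$ if its rank is odd, and $0$ otherwise.

We add one rule. Once in the play, Even may attach a *bet* to a challenge. If the challenged attempt printed $w$, the game then moves with probability $1-\mathrm{bin}(w)$ to a sink of odd priority. To implement this, the automaton samples a bit during each attempt. While the bit is undecided, it adopts the current digit of $w$ with probability $1/2$, and it defaults to $0$ at the end. The bit is $1$ with probability $\mathrm{bin}(w)$. A bet therefore multiplies the payoff by $\mathrm{bin}(w)$.

For any $w$ with $\mathrm{bin}(w)<\xi$, Lemma 4.4 lets Odd force odd rank using only computations that print $w$. She then receives at least $\mathrm{bin}(w)$. So the value is at least $\xi$.

Conversely, $R_\xi$ has false limit. Even follows Lemma 4.5 for $R_\xi$, and bets on the first complete attempt with $\mathrm{bin}(w)<\xi$. If he bets, the payoff is below $\xi$. If he never bets, every complete attempt has $a\in R_{\mathrm{bin}(w)}\subseteq R_\xi$, so the rank is even and the payoff is $0$. So the value is at most $\xi$. ∎

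## 6. Conclusions

Verification of PBAs stays at the second level of the arithmetical hierarchy, while synthesis is equivalent to the whole of true arithmetic. From the second level on, each further alternation of almost-sure conditions costs exactly one quantifier. The same method identifies the values of hidden stochastic parity games with rational probabilities as the arithmetical reals in $[0,1]$.

Our bounds on winning strategies differ by a constant number of jumps, and we have not determined whether games of level at most three always admit computable ones. It would also be useful to identify classes of non-$\omega$-regular PBA specifications that are closed under Boolean operations and have a decidable synthesis problem.
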